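# Fluctuation-Dissipation Relations from pooled activity in the stochastic Wilson-Cowan model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic Wilson-Cowan model, the linear response is predicted from the correlations of two variables, the total activity and the imbalance between excitation and inhibition. A recording that pools all neurons gives only the first. We ask whether its higher-order correlations can replace the missing ones, and which order is needed. For any finite network of two-state neurons with a common deactivation rate, we express the response to weak random silencing exactly through the mean and the two- and three-point functions of the total activity. We then study the leading large-size cumulants at a stable fixed point where all populations are active, with unknown smooth activation functions. For two imbalanced populations whose autocorrelation is not a single exponential, cumulants up to order four determine the whole response matrix. Order three generically leaves one parameter free, the share of the activity carried by each population. For $d\ge2$ populations with distinct net influences on the total activity, the joint cumulants of the total activity and the pooled spike count determine the response matrix at order $2d$. This order is optimal, as shown by two balanced networks with the usual tanh activation. Without the spike count order $4d$ suffices, and order $d+3$ suffices if the autocorrelation contains all $d$ relaxation modes.

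## I. Introduction

A cortical network keeps fluctuating when nothing stimulates it, and these fluctuations shape its reaction to a stimulus [1]. Fluctuation-Dissipation Relations (FDRs) make the link quantitative, by writing a linear response in terms of correlations measured at rest [2]. Sarracino *et al.* [3] applied them to magnetoencephalography, using the stochastic Wilson-Cowan model [4,5] with balanced excitation and inhibition. Nandi *et al.* [6] removed the balance condition and found that correlations and responses can then oscillate. They stressed that the response of the total activity $\Sigma$ involves both its autocorrelation and its cross-correlation with the imbalance $\Delta$.

A signal that pools the neurons does not tell which of them are excitatory, so it gives no direct access to $\Delta$. At the Gaussian level this is a real obstruction: Lucente *et al.* [7] showed that linear systems with different responses can produce the same scalar signal. The network, however, is not Gaussian. It is therefore natural to ask whether higher-order autocorrelations of $\Sigma$ can stand in for the cross-correlations, and how many orders this takes.

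Higher-order correlations of one signal are known to reveal irreversibility [8], and moment equations improve parameter identifiability in specified stochastic models [9,10]. For neural networks, the forward problem of computing cumulants from the connectivity is treated in [11,12]. Among recent inverse results, Wakhloo and Mizera [13] recover effective couplings from the cross-correlations of individually resolved neurons. Ratas and Pyragas [14] use a single macroscopic signal, and fit numerically the parameters of known mean-field equations. To our knowledge, no earlier work shows that a finite order of pooled correlations fixes the response when the nonlinearity is unknown, or finds the minimal order.

Here we do both, at leading order in the system size and under the nondegeneracy conditions stated below. For an imbalanced excitatory-inhibitory network observed through $\Sigma$ alone, the minimal order is four. For $d$ populations observed through $\Sigma$ and the unsorted spikes, it is $2d$ in the worst case. We also obtain an FDR in the single variable $\Sigma$ that is exact at every size. The proofs combine the Hamiltonian form of the system-size expansion [15,16], the use of Lie brackets in nonlinear realization theory [17], and the moment method for finite mixtures [18].

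Section II defines the model and the data, and Sec. III gives the exact FDR. Two populations are treated in Sec. IV and any number of them in Sec. V. Conclusions follow in Sec. VI. The Appendix contains the proofs for Secs. IV and V.

## II. The stochastic Wilson-Cowan model

We consider $N$ neurons, each active or quiescent, divided into $d\ge2$ populations of relative sizes $\chi_i$. Let $x_i$ be the number of active neurons of population $i$, divided by $N$. It increases by $1/N$ at rate $Ng_i(x)$ and decreases by $1/N$ at rate $N\alpha x_i$, where $\alpha>0$ and

$$g_i(x)=(\chi_i-x_i)_+\,f_i(x). \tag{1}$$

The *standard model* of [5,6] has

$$f_i(x)=f\Big(\sum_jW_{ij}x_j+h\Big),\qquad f(S)=\beta\max(\tanh S,0). \tag{2}$$

An FDR should not require knowledge of the activation function, so we allow any bounded $f_i\ge0$.

The deterministic equations are $\dot x_i=F_i(x)$, with $F_i=g_i-\alpha x_i$. Except in Sec. III, we work at a fixed point $m$ and assume that:

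- $0<m_i<\chi_i$ for all $i$;
- the $f_i$ are smooth near $m$;
- all eigenvalues of $A_{ij}=\partial_jF_i(m)$ have negative real part.

We write $\Sigma=\sum_ix_i$, $\Sigma_0=\sum_im_i$, $F=\sum_iF_i$ and $y=x-m$.

### A. Correlation and response functions

In the linear noise approximation the covariance $\sigma$ of $\sqrt N y$ solves

$$A\sigma+\sigma A^T=-Q,\qquad Q=2\alpha\,\mathrm{diag}(m_i). \tag{3}$$

For $t\ge0$ the correlation and response matrices are

$$\mathbf C(t)=e^{At}\sigma,\qquad \mathbf R(t)=e^{At}=\mathbf C(t)\sigma^{-1}. \tag{4}$$

This is the FDR of [3,6], written in the basis of the populations. The autocorrelation of the total activity is $C_{\Sigma\Sigma}(t)=\sum_{ij}C_{ij}(t)$. We say that it *contains all modes* if its Laplace transform has $d$ poles, counted with multiplicity. For $d=2$ this means that it is not a single exponential.

The *influence* of population $i$ is

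$$\phi_i=\partial_iF(m)=\sum_jA_{ji}.$$

It is the initial slope of the response of $\Sigma$ to a kick on that population.

### B. Pooled data

Let $U(t)$ be the number of activations (spikes) in the whole network up to time $t$, divided by $N$. Start the network at a lattice point nearest to $m$ at time $-\tau$. For times $t_1\le\dots\le t_M$ put

$$Z=\sum_j\theta_j\Sigma(t_j)+\sum_{j<M}\eta_j[U(t_{j+1})-U(t_j)],\qquad
\mathcal G=\lim_{\tau\to\infty}\lim_{N\to\infty}\frac1N\log\langle e^{NZ}\rangle. \tag{5}$$

The limits are taken coefficient by coefficient in $(\theta,\eta)$, and they exist by Appendix A. The terms of degree $k$ are the joint cumulants of order $k$ multiplied by $N^{k-1}$, which is their leading order in the system-size expansion.

The terms of degree at most $k$, for all choices of times, are the *activity-spike data of order $k$*. Those with $\eta=0$ are the *activity data of order $k$*. Thus the activity data of order two are $\Sigma_0$ and $C_{\Sigma\Sigma}$.

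We say that data *determine* a quantity if any two $d$-population networks that satisfy the stated hypotheses and have the same data share that quantity, up to a relabeling of the populations. None of $\alpha$, $\chi_i$, $f_i$ is assumed known.

## III. An exact relation for the total activity

In this section the network is arbitrary. Its state is $\mathsf a\in\{0,1\}^N$, active neurons switch off at rate $\alpha$, and each activation rate is any function of $\mathsf a$. Let $n=\sum_j\mathsf a_j$, and consider a stationary state with mean $\bar n>0$.

The stimulus silences each active neuron at time zero, independently, with probability $\epsilon$. The response is $r(t)=\lim_{\epsilon\to0}\delta\langle n(t)\rangle/\delta\langle n(0)\rangle$. Let $C_n$ be the autocovariance of $n$, and for $t\ne0$ define the three-point function

$$V(t)=\lim_{\delta\downarrow0}\frac1\delta\big\langle[n(t)-\bar n]\,[n(0)-n(-\delta)]^2\big\rangle .$$

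**Result 1.** *For every such network and all $t>0$,*

$$\alpha\bar n\,r(t)=-\dot C_n(t)-\tfrac12\,[V(t)-V(-t)], \tag{6}$$

*and the prefactor is $\alpha\bar n=-\dot C_n(0^+)$.*

To prove this, let $\psi(\mathsf a)$ be the mean of $n(t)-\bar n$ starting from $\mathsf a$, and let $\mathsf a^j$ be $\mathsf a$ with neuron $j$ switched off. By definition of the stimulus,

$$\bar n\,r(t)=\Big\langle\sum_j\mathsf a_j[\psi(\mathsf a)-\psi(\mathsf a^j)]\Big\rangle=C_n(t)-\Big\langle\sum_j\mathsf a_j\psi(\mathsf a^j)\Big\rangle .$$

Outside an event of probability $O(\delta^2)$, at most one transition occurs in $(-\delta,0]$. The squared increment of $n$ then equals the increment plus twice the number of deactivations. Correlating these two terms with the future and with the past gives

$$V(t)=-\dot C_n(t)+2\alpha[C_n(t)-\bar n\,r(t)],\qquad V(-t)=\dot C_n(t)+2\alpha C_n(t).$$

Subtraction yields Eq. (6). Finally, $-2\dot C_n(0^+)$ is the mean rate of transitions, which is $2\alpha\bar n$.

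The first term of Eq. (6) is the equilibrium FDR, and the second vanishes under time-reversal symmetry. This structure is that of the general nonequilibrium relations of [19,20], whose correction term involves the microscopic state and rates. The additional fact here is that the correction is a three-point function of the observed signal. For single spiking neurons, exact relations in terms of spike train and voltage were given by Lindner [21].

Equation (6) covers one stimulus only. To predict the response to a stimulus aimed at one population, the populations have to be told apart.

## IV. Excitatory and inhibitory populations

Let $d=2$, and suppose that $C_{\Sigma\Sigma}$ is not a single exponential. Then $\phi_1\neq\phi_2$, since otherwise $\Sigma$ would obey a closed linear Langevin equation. Let $\pi_i=m_i/\Sigma_0$ be the shares of the activity. Denote by $a$, $b>0$ and $\gamma$ the mean, standard deviation and skewness of the $\phi_i$ under the weights $\pi_i$. The numbers $v_i=(\phi_i-a)/b$ satisfy

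$$v_i^2=1+\gamma v_i,\qquad \pi_i=\frac1{1+v_i^2}. \tag{7}$$

We use the variables

$$s=y_1+y_2,\qquad\vartheta=v_1y_1+v_2y_2,\qquad\text{so that}\quad y_i=\pi_i(s+v_i\vartheta). \tag{8}$$

In these variables the two noises are independent and have the same intensity $\kappa=2\alpha\Sigma_0$. The matrix $A$ becomes

$$B=\begin{pmatrix}a&b\\c&\mu\end{pmatrix}, \tag{9}$$

which defines $c$ and $\mu$. The linearized response to the stimulus of Sec. III is $(e^{Bt})_{11}$. To go back from $B$ to the populations one needs exactly one more number, $\gamma$.

We call the network *imbalanced* if $c\ne0$. Equivalently, $Am$ is not parallel to $m$: a perturbation that preserves the ratio of the two activities does not keep it while relaxing. If the weights depend only on the presynaptic population, as in [3,5], then $f_1=f_2$, the line $x\parallel\chi$ is invariant and contains $m$, and $c=0$.

**Result 2.** *Let $d=2$ and let $C_{\Sigma\Sigma}$ not be a single exponential.*

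*(i) The activity data of order three determine $B$. Those of order two do not.*

*(ii) If the network is imbalanced, the activity data of order four determine $\gamma$, and hence $m$, $\mathbf C(t)$ and $\mathbf R(t)$.*

*(iii) If $ab+c\mu\neq0$, then for every real $\gamma'$ there is a network of the form (1) with the same $B$, the same activity data of order three, and skewness $\gamma'$.*

Since $\phi_i=a+bv_i$, different values of $\gamma$ give different responses, so order four is minimal. By Eq. (7), order three leaves the shares $\pi_i$ completely free. For $\gamma'$ near $\gamma$, the network in (iii) can be chosen with the same $\chi_i$ and the same signs of the nonzero couplings $\partial_jf_i(m)$. It need not have the form (2). A failure of order three within the standard model is given in Sec. V.

The hypotheses of (i) and (ii) hold throughout the oscillating regime found in [6]. Indeed, if the eigenvalues are complex, $A$ has no real eigenvector and the poles of the Laplace transform of $C_{\Sigma\Sigma}$ form a conjugate pair. For example, at point C of [6] ($\delta EI=-0.5$, $\delta IE=4$, equal populations), to leading order in $h$,

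$$\pi_E=\frac6{47},\qquad\gamma\simeq2.23,\qquad B\simeq\begin{pmatrix}-9.33&10.38\\-10.41&9.23\end{pmatrix}\mathrm{ms}^{-1},$$

and all three statements apply.

## V. Any number of populations

The reconstruction rests on a simple mechanism. Transitions occur at total rate $N(F+2\alpha\Sigma)$, so counting them reveals the drift $F$. Counting them uses one factor of the spike count, or two factors of $\Sigma$. When a neuron of population $i$ switches, $F$ jumps by about $\pm\phi_i/N$. The moments of these jumps then separate the populations.

**Result 3.** *Suppose that the influences $\phi_1,\dots,\phi_d$ are distinct. Then $m$, $\mathbf C(t)$ and $\mathbf R(t)$ are determined by each of the following:*

*(i) the activity-spike data of order $2d$;*

*(ii) the activity data of order $4d$;*

*(iii) the activity data of order $d+3$, provided that $C_{\Sigma\Sigma}$ contains all modes.*

The order in (i) cannot be lowered, even within the standard model with known $\alpha$, $\beta$ and $h$. Take $\alpha<\beta$ and choose $h$ with $f(h)=\alpha$. For $j=0,\dots,2d-1$ put

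$$w_j=j-\frac{2d-1}2,\qquad\chi_j=2^{2-2d}\binom{2d-1}{j}. \tag{10}$$

The *even network* consists of the $d$ populations with even $j$, and the *odd network* of those with odd $j$. Both are balanced, in that every neuron receives the same input $S=\sum_jw_jx_j+h$.

**Result 4.** *For every $d\ge2$, both networks have the stable fixed point $m_j=\chi_j/2$, with distinct influences. At this point they have the same activity-spike data of order $2d-1$. The response of $\Sigma$ to a kick on population $j$ is*

$$e^{-2\alpha t}\big[1+\tfrac12f'(h)\,w_j\,t\big], \tag{11}$$

*so no population of one network evokes the same response as any population of the other.*

For $d=2$, the even network has 75% excitatory neurons and the odd one has 25%. No leading-order pooled cumulant below the fourth distinguishes them.

## VI. Conclusions

Under the conditions of Results 2 and 3, the cross-correlations that enter the FDR of the imbalanced Wilson-Cowan model are encoded in the non-Gaussian fluctuations of the total activity. For a generic pair of populations each order has a definite role. The second gives the relaxation rates. The third gives the linear dynamics (9), and with it the response to a stimulus proportional to the ongoing activity. The fourth tells how the activity is divided between the populations.

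These statements concern the information contained in exact cumulants. They assume a common deactivation rate, known $N$ and $d$, and a signal that weights all neurons equally. The lower bounds refer to the leading order in $1/N$ of each cumulant. We have not studied estimation from finite recordings, which will be demanding, because the standardized cumulant of order $k$ is $O(N^{1-k/2})$. For the activity alone and general $d$, we have only placed the worst-case order between $2d$ and $4d$.

## VII. Appendix

### A. System-size expansion

Introduce momenta $p\in\mathbb R^d$ and the functions

$$H_+=\sum_ig_ie^{p_i},\qquad H_-=\alpha\sum_ix_ie^{-p_i},\qquad H=H_++H_--F-2\alpha\Sigma. \tag{12}$$

Put $H_\eta=H+(e^\eta-1)H_+$. Let $\eta(t)=\eta_j$ on $(t_j,t_{j+1})$ and $\eta(t)=0$ elsewhere. We first show that the inner limit in Eq. (5) equals $u(-\tau,m)$, where $u$ is the formal power series in $(\theta,\eta)$, without constant term, that solves

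$$-\partial_tu=H_{\eta(t)}(x,\nabla u),\qquad u(t_j^-)=u(t_j^+)+\theta_j\Sigma,\qquad u=0\ \text{ for }t>t_M. \tag{13}$$

This is the familiar Hamilton-Jacobi equation [15,16].

Write the conditional generating function of the future part of $NZ$ as $e^{Nu^N}$. Its backward equation is Eq. (13) with $\pm\partial_iu$ replaced by $N[u^N(x\pm e_i/N)-u^N(x)]$. Expand formally in $(\theta,\eta)$ and in $1/N$. Each coefficient solves a linear transport equation along $\dot x_i=F_i$, with a source made of earlier coefficients. It is therefore smooth on a small forward-invariant neighborhood of $m$.

Work up to degree $k$ in $(\theta,\eta)$, and let $\tilde u$ be the expansion truncated after the term $N^{-2k}$. Near $m$, the coefficients of $e^{\pm N\tilde u}$ are $O(N^k)$, and those of $e^{N\tilde u}$ satisfy the backward equation with error $O(N^{-k-1})$. On a fixed time interval the process leaves a fixed neighborhood of $m$ with probability exponentially small in $N$ [22], and the increments of $U$ have bounded moments. Dynkin's formula, stopped at the exit time, thus gives

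$$\langle e^{NZ}\rangle=e^{N\tilde u(-\tau,\,x(-\tau))}+O(N^{-k-1})$$

coefficientwise. Dividing by the exponential and taking the logarithm proves the claim.

For $t<t_1$ we have $H=\sum_iF_ip_i+O(p^2)$. As $t$ decreases, the spatial derivatives of positive order of the coefficients of $u$ at $m$ obey a triangular system. Its diagonal blocks have sums of eigenvalues of $A$ as eigenvalues. By induction all these derivatives decay exponentially, and so $u(-\tau,m)$ converges. We write the limit as

$$\mathcal G=\Lambda[u(t_1^-,\cdot)],\qquad\Lambda[u]=u(m)+O(u^2). \tag{14}$$

Here $\Lambda$ is a formal series of multilinear forms, each involving finitely many derivatives at $m$.

We shall also use the characteristics of Eq. (13), along which $p=\nabla u$:

$$\dot x_i=\partial_{p_i}H_\eta,\qquad-\dot p_i=\partial_{x_i}H_\eta+\sum_j\theta_j\delta(t-t_j), \tag{15}$$

with $x(-\tau)=m$ and $p=0$ after $t_M$. The formal solution with constant term $(m,0)$ is unique, since at each degree one solves a linear equation for $p$ backward and then one for $x$ forward. Along it,

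$$u(-\tau,m)=\sum_j\theta_j\Sigma(t_j)+\int(H_\eta-p\cdot\dot x)\,dt. \tag{16}$$

Equations (15) say that this action is stationary. Hence

$$\partial_{\theta_j}u(-\tau,m)=\Sigma(t_j),\qquad\partial_{\eta_j}u(-\tau,m)=\int_{t_j}^{t_{j+1}}e^{\eta_j}H_+\,dt. \tag{17}$$

### B. From cumulants to Poisson brackets

Let $o=(m,0)$ and

$$\{P,P'\}=\partial_pP\cdot\partial_xP'-\partial_xP\cdot\partial_pP',\qquad\mathcal LP=\{H,P\}.$$

Assign *cost* zero to $H$ and to constants, and cost one to $\Sigma$. If spikes are observed, also assign cost one to $H_+$. Costs add under brackets. A linear combination, with coefficients already determined by the data, has the largest cost of its terms.

**Lemma 1.** *The data of order $k$ determine $P(o)$ for every expression $P$ of cost at most $k$.*

*Proof.* For a function $P(x,p)$ and a formal functional $\Psi$, let

$$(\mathcal V_P\Psi)[u]=\frac{d}{d\epsilon}\Psi[u+\epsilon P(\cdot,\nabla u)]\Big|_{\epsilon=0}.$$

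In a commutator, the terms containing the second derivative of $\Psi$ or the Hessian of $u$ cancel by symmetry. What remains is $[\mathcal V_P,\mathcal V_{P'}]=\mathcal V_{\{P',P\}}$.

Put $s_j=t_{j+1}-t_j$. By Eqs. (13) and (14), the Taylor series of $\mathcal G$ at $s_j=0^+$ is

$$\Big(e^{\theta_M\mathcal V_\Sigma}\,e^{s_{M-1}[\mathcal V_H+(e^{\eta_{M-1}}-1)\mathcal V_{H_+}]}\cdots e^{\theta_1\mathcal V_\Sigma}\Lambda\Big)[0].$$

At the origin, the derivatives $\partial_{\theta_j}$, $\partial_{s_j}$ and $\partial_{s_j}\partial_{\eta_j}$ insert $\mathcal V_\Sigma$, $\mathcal V_H$ and $\mathcal V_{H_+}$, respectively. Since $M$ is arbitrary, the data of order $k$ give $(\mathcal V_{P_1}\cdots\mathcal V_{P_l}\Lambda)[0]$ for every word in the available generators of total cost at most $k$. If $P$ is an iterated bracket, $\mathcal V_P$ is a universal linear combination of such words. Finally, $(\mathcal V_P\Lambda)[0]=P(o)$ by Eq. (14). ∎

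Directly from Eq. (12),

$$\mathcal L\Sigma=H_+-H_-,\qquad\{\mathcal L\Sigma,\Sigma\}=H_++H_-,\qquad F=H_++H_--H-2\alpha\Sigma, \tag{18}$$

and $\alpha=H_+(o)/\Sigma_0$. Therefore $H_+$, $H_-$ and $F$ have cost one when spikes are observed, and cost two otherwise.

### C. Proof of Result 3 (i) and (ii)

Let $DP=\{P,F\}=\sum_i\partial_iF\,\partial_{p_i}P$. Then

$$D^jH_+(o)=\alpha\sum_im_i\phi_i^j, \tag{19}$$

$$J_j:=D^jH_+-(-1)^jD^jH_-=\sum_i(\partial_iF)^j\,\mathcal Lx_i. \tag{20}$$

With spikes, both $D^jH_+$ and $J_j$ have cost $j+1$.

By Lemma 1, the data of order $2d$ give the moments of orders $0,\dots,2d-1$ of the measure $\sum_im_i\delta_{\phi_i}$. The difference of two such measures has at most $2d$ atoms. If these moments agree it vanishes, by the Vandermonde determinant. Hence the pairs $(m_i,\phi_i)$ are determined.

Next define the matrices $\Omega^{(n)}_{ii'}=\{\mathcal L^nx_i,x_{i'}\}(o)$. The first two, $\Omega^{(0)}=0$ and $\Omega^{(1)}=Q$, are now known. The gradient of $H$ vanishes at $o$, so $\mathcal LP(o)=0$ for every $P$. By the Jacobi identity, $\{\mathcal LP,P'\}(o)=-\{P,\mathcal LP'\}(o)$. The linear part of $J_j$ at $o$ is that of $\sum_i\phi_i^j\mathcal Lx_i$, and therefore

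$$\{\mathcal L^nJ_j,J_l\}(o)=-\sum_{i,i'}\phi_i^j\,\phi_{i'}^l\,\Omega^{(n+2)}_{ii'}.$$

For $j,l\le d-1$ the left side has cost at most $2d$. Inverting the Vandermonde matrix gives every $\Omega^{(n)}$.

The linearized flow of $H$ is $\dot y=Ay+Qp$, $\dot p=-A^Tp$. Using Eq. (3),

$$\sum_{n\ge0}\frac{\Omega^{(n)}}{z^{n+1}}=(z-A)^{-1}Q\,(z+A^T)^{-1}=\sigma(z+A^T)^{-1}-(z-A)^{-1}\sigma. \tag{21}$$

The last two terms vanish at infinity and have their poles in opposite half-planes, so each is determined. The matrix $(z-A)^{-1}\sigma$ is the Laplace transform of $\mathbf C(t)$. Since $\sigma=\mathbf C(0)$ is positive definite, Eq. (4) gives $\mathbf R(t)$. This proves (i). Without spikes the costs above are doubled, which proves (ii). ∎

### D. Proof of Result 3 (iii)

Here and in Appendix E, only $\Sigma$ is observed and $C_{\Sigma\Sigma}$ contains all modes. Summing the entries of Eq. (21) shows that $\sum_nz^{-n-1}\{\mathcal L^n\Sigma,\Sigma\}(o)$ has $2d$ poles. Its coefficients thus obey no linear recurrence of order below $2d$. It follows that the functions

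$$\xi_l=\mathcal L^l(\Sigma-\Sigma_0),\qquad l=0,\dots,2d-1,$$

have independent linear parts at $o$, since a dependence would give such a recurrence. They are local coordinates of cost one. We call a function *known to degree $n$* if the data determine its Taylor polynomial of degree $n$ in these coordinates.

**Lemma 2.** *Given the data of order $k$, an expression of cost $q$, with $1\le q\le k$, is known to degree $k-q$. If $P$ and $P'$ are known to degree $n$, with $1\le n\le k-2$, then $\mathcal LP$ is known to degree $n$ and $\{P,P'\}$ to degree $n-1$.*

*Proof.* The vector fields $X_l=\{\cdot,\xi_l\}$ form a basis at $o$. A polynomial $T$ of degree at most $k-q$ is therefore the Taylor polynomial of $P$ if and only if

$$X_{l_1}\cdots X_{l_j}[P-T(\xi)](o)=0\qquad\text{for all }j\le k-q\text{ and all indices}.$$

By the Leibniz rule these are linear equations for $T$, built from values at $o$ of expressions of cost at most $k$. Lemma 1 gives the first claim.

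In particular, $\{\xi_l,\xi_{l'}\}$ is known to degree $k-2$. Also $\mathcal L\xi_l$ is known to degree $k-1$ and vanishes at $o$. The second claim follows from the chain rule. ∎

Take $k=d+3$. Then $H_\pm$ and $F$ are known to degree $d+1$, and so $J_0,\dots,J_d$ are known to degree one. Put $Y_j=\sum_i\phi_i^jy_i$. By Eq. (20), $J_j$ and $\mathcal LY_j$ have the same linear part. The action of $\mathcal L$ on linear parts is known, and it is invertible because $A$ is. Hence $Y_0,\dots,Y_d$ are known to degree one, and the numbers

$$\{\mathcal L^nY_j,Y_l\}(o)=\sum_{i,i'}\phi_i^j\,\phi_{i'}^l\,\Omega^{(n)}_{ii'} \tag{22}$$

are determined for $j,l\le d$ and all $n$. For $n=1$ they equal $2\alpha\sum_im_i\phi_i^{j+l}$. The argument of Appendix C now gives the pairs $(m_i,\phi_i)$, the $\Omega^{(n)}$, $\mathbf C$ and $\mathbf R$. ∎

### E. Proof of Result 2

We first note that, for given $\alpha$ and $\Sigma_0$, some network realizes any stable $B$ with $b>0$, any $\gamma$, and any second derivatives of the $g_i$ at $m$. Define $v_i$ and $\pi_i$ by Eq. (7), and put $\chi_i=\pi_i$ and $m_i=\Sigma_0\pi_i<\chi_i$. Let $g_i$ be the quadratic polynomial with $g_i(m)=\alpha m_i$ and the required derivatives. Set $f_i=g_i/(\chi_i-x_i)$ near $m$, and extend it to a bounded nonnegative function. For a small change of a given network one can keep its $\chi_i$ instead, and then $\partial_jf_i(m)$ changes little.

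*(i)* At order three, $Y_0=s$ and the linear part $Y_1$ of $F$ are known to degree one. Thus Eq. (22) is determined for $j,l\le1$. The case $n=1$ gives $a$ and $b$, and hence $\vartheta=(Y_1-aY_0)/b$. We then know Eq. (21) in the basis $(s,\vartheta)$, and separating its poles gives $B$.

At order two, the power spectrum of $\Sigma$ is

$$\frac{\kappa\,(\omega^2+b^2+\mu^2)}{|\det(i\omega-B)|^2}.$$

Since $b>0$, one can vary $\mu$ and adjust $a$, $b$, $c$ to keep $\operatorname{tr}B$, $b^2+\mu^2$ and $\det B$ fixed. So order two does not determine $B$.

*(ii)* Put $q_i=g_i+\alpha x_i$, so that $q_i(m)=\kappa\pi_i$. The linear parts of $\sum_iq_i$ and $\sum_iv_iq_i$ are

$$\ell_1=(a+2\alpha)s+b\vartheta,\qquad\ell_2=cs+(\mu+2\alpha)\vartheta.$$

By Eq. (7), the linear part of $\sum_iv_i^2q_i$ is $\ell_1+\gamma\ell_2$.

The function $\Theta=(F-a\Sigma)/b$ has gradient $(v_1,v_2)$ at $m$, and at order four it is known to degree two. For $P,P'\in\{\Sigma,\Theta\}$, Lemma 2 shows that

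$$\Gamma(P,P'):=\{\mathcal LP,P'\}=\sum_i\partial_iP\,\partial_iP'\,\big(g_ie^{p_i}+\alpha x_ie^{-p_i}\big)$$

is known to degree one. Its linear part does not involve $p$, because $g_i(m)=\alpha m_i$. It is thus a combination of $s$ and $\vartheta$, whose coefficients are determined. With $\partial_s=\sum_i\pi_i\partial_i$ and $\partial_\vartheta=\sum_i\pi_iv_i\partial_i$, we find at $o$

$$\partial_s\Gamma(\Theta,\Theta)=a+2\alpha+\gamma c+2\kappa\,\partial_s\partial_\vartheta\Theta,\qquad
\partial_\vartheta\Gamma(\Sigma,\Theta)=\mu+2\alpha+\kappa\,\partial_s\partial_\vartheta\Theta.$$

The unknown curvature cancels in the combination

$$c\,\gamma=\partial_s\Gamma(\Theta,\Theta)-2\,\partial_\vartheta\Gamma(\Sigma,\Theta)+2\mu+2\alpha-a. \tag{23}$$

For $c\neq0$ this determines $\gamma$. Equations (7)–(9) then give $m$ and $A$, and Eqs. (3) and (4) give $\mathbf C$ and $\mathbf R$.

*(iii)* Write $p_i=p_s+v_ip_\vartheta$. The first-degree solution of Eq. (15) does not depend on $\gamma$ in these variables. It satisfies

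$$\dot s=as+b\vartheta+\kappa p_s,\qquad\dot\vartheta=cs+\mu\vartheta+\kappa p_\vartheta,\qquad\dot p_\vartheta=-bp_s-\mu p_\vartheta,$$

and only $p_s$ jumps at the times $t_j$. Since the action (16) is stationary, the cubic term of $\mathcal G$ is $\int H_3\,dt$ along this solution. Here $H_3$ is the cubic Taylor term of $H$ at $o$:

$$2H_3=\sum_ip_i\,\nabla^2g_i(y,y)+(p_s^2+p_\vartheta^2)\,\ell_1+(2p_sp_\vartheta+\gamma p_\vartheta^2)\,\ell_2. \tag{24}$$

By the choice of the second derivatives of the $g_i$, the first sum can be any polynomial that is linear in $(p_s,p_\vartheta)$ and quadratic in $(s,\vartheta)$. Write $\equiv$ for equality up to such polynomials. Then

$$\tfrac d{dt}(\vartheta^2p_\vartheta)\equiv2\kappa\,\vartheta p_\vartheta^2,\qquad
\tfrac d{dt}(s^2p_\vartheta)\equiv2\kappa\,sp_sp_\vartheta,\qquad
\tfrac d{dt}(s\vartheta p_\vartheta)\equiv\kappa\,(\vartheta p_sp_\vartheta+sp_\vartheta^2),$$

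and

$$\frac d{dt}\Big[(bs+\mu\vartheta)p_\vartheta^2+\frac\kappa3p_\vartheta^3\Big]
=(ab+c\mu)\,sp_\vartheta^2+(b^2-\mu^2)\,\vartheta p_\vartheta^2-2b^2sp_sp_\vartheta-2b\mu\,(\vartheta p_sp_\vartheta+sp_\vartheta^2).$$

The four differentiated polynomials are continuous in time, vanish at $t_M$, and tend to zero at $-\tau$ as $\tau\to\infty$. Their derivatives therefore integrate to zero.

If $ab+c\mu\ne0$, both $\vartheta p_\vartheta^2$ and $sp_\vartheta^2$ are equivalent to combinations of these derivatives. The same then holds for $(\gamma'-\gamma)p_\vartheta^2\ell_2$. The effect of replacing $\gamma$ by $\gamma'$ in Eq. (24) can thus be cancelled, for all $t_j$ and $\theta_j$ at once, by changing the second derivatives of the $g_i$. The data of orders one and two depend only on $\alpha$, $\Sigma_0$ and $B$, and are unchanged. ∎

### F. Proof of Result 4

Let $\nu$ and $\nu'$ be the probability measures $\sum_j\chi_j\delta_{w_j}$, summed over even and odd $j$ respectively. A finite difference of order $2d-1$ annihilates polynomials of lower degree. Hence $\nu$ and $\nu'$ have the same moments up to order $2d-2$. They are also mirror images of each other, so both have mean zero.

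It follows that $S=h$ at $m=\chi/2$, which is thus a fixed point, with

$$A=-2\alpha I+\tfrac12f'(h)\,\chi w^T.$$

Since $w^T\chi=0$, the second term has square zero. This gives stability, the distinct influences $\phi_j=-2\alpha+f'(h)w_j/2$, and Eq. (11).

Put $x_j=\chi_j\rho_j$. The characteristics (15) of the population with weight $w$ read

$$\begin{aligned}
\dot\rho&=(1-\rho)f(S)\,e^{p+\eta}-\alpha\rho\,e^{-p},\\
-\dot p&=-f(S)(e^{p+\eta}-1)+\alpha(e^{-p}-1)+w\zeta+\sum_l\theta_l\delta(t-t_l),
\end{aligned} \tag{25}$$

with $\rho(-\tau)=1/2$ and $p=0$ after $t_M$. The populations are coupled only through

$$S=h+\int w\rho\,d\nu,\qquad\zeta=f'(S)\int(1-\rho)(e^{p+\eta}-1)\,d\nu. \tag{26}$$

Fix the series $S(t)$ and $\zeta(t)$ of the even network, and solve Eq. (25) for arbitrary $w$. The weight enters only through $w\zeta$, and $\zeta$ has no constant term. The terms of $\rho$ and $p$ of degree $k$ in $(\theta,\eta)$ are therefore polynomials in $w$ of degree at most $k$.

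To find their coefficients of $w^k$, replace $(\theta,\eta,w)$ by $(\epsilon\theta,\epsilon\eta,w/\epsilon)$ and let $\epsilon\to0$. Denote by $\zeta_1$ the linear term of $\zeta$. Since $f(h)=\alpha$, Eq. (25) becomes

$$\dot\rho=\alpha[(1-\rho)e^p-\rho e^{-p}],\qquad-\dot p=-2\alpha\sinh p+w\zeta_1.$$

These equations and their boundary conditions are invariant under $(w,p,\rho)\mapsto(-w,-p,1-\rho)$. In this limit $\rho-1/2$ is thus odd in $w$. Consequently the term of $\rho$ of degree $2d-2$ contains no $w^{2d-2}$.

Through degree $2d-2$ in $(\theta,\eta)$, both integrands in Eq. (26) are therefore polynomials in $w$ of degree at most $2d-2$, and we may replace $\nu$ by $\nu'$. The same functions $\rho$ and $p$, evaluated at the weights with odd $j$, then solve the characteristic equations of the odd network through that degree. By uniqueness they agree with its solution through that degree.

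Finally, $\Sigma=\int\rho\,d\nu$ and $H_+=f(S)\int(1-\rho)e^p\,d\nu$ are also unchanged through degree $2d-2$ when $\nu$ is replaced by $\nu'$. By Eq. (17), the gradients of the two generating functions agree through degree $2d-2$, for every $\tau$. The generating functions themselves thus agree through degree $2d-1$. ∎
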